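# Critical Damping Is the Threshold for Finite Termination of the Generalized Composed Alternating Relaxed Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized composed alternating relaxed projection algorithm (gCARPA) of Li, Wei and Zhang is tuned by making a $2\times2$ principal-angle block critically damped. We show that this tuning is also the exact boundary of finite termination for convex sets under Slater's condition. When both effective step lengths exceed one, the algorithm finds an exact solution in finitely many steps whenever the sets meet at an angle above the critically damped one. At the critical angle it can run forever. The result holds in Hilbert space, without smoothness or polyhedrality. We also give an iteration bound independent of the dimension, treat the non-stationary algorithm, and show by planar examples that the parameter conditions are necessary.

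## 1 Introduction

Let $X$ and $Y$ be closed convex subsets of a real Hilbert space $\mathcal H$. We consider the problem
$$\text{find } x\in X\cap Y \tag{1.1}$$
under Slater's condition $X\cap\operatorname{int}Y\neq\emptyset$, and ask when a projection method solves it exactly in finitely many steps.

For finite systems of linear inequalities with a full-dimensional solution set, Motzkin and Schoenberg [14] proved that successive reflections terminate. Goffin [7] extended this to relaxation parameters above a threshold determined by the obtuseness of the solution set. His theorem is the closest precedent for ours.

For the Douglas–Rachford method (DR) in Euclidean space, Bauschke, Dao, Noll and Phan [3] proved termination under Slater's condition for an affine subspace and a locally polyhedral set. Further special configurations are treated in [2]. Dao, Dressler, Liao and Roshchina [4] settled the case of DR on two planar cones and gave non-terminating examples for its relaxed relatives. Termination has also been studied for modified methods, using additive overrelaxations [11] or relaxed circumcenters [9].

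For relaxed methods with outer averaging, the theory mainly concerns linear rates. Fält and Giselsson found optimal parameters for subspaces [5] and transferred them to smooth manifolds [6]. They also showed that, on nonsmooth convex sets, the iteration need not reduce locally to a linear one.

### 1.1 Motivation and contribution

Shen and Liang [15] introduced CARPA to damp the spiral of DR. Li, Wei and Zhang [13] generalized it to gCARPA and selected parameters by *critical damping*, where the two eigenvalues of a principal-angle block coincide. This is a sensible rule for subspaces. If $Y$ has an interior, however, overshooting is useful, since it can carry an iterate into the solution set. We therefore ask how much damping can be applied before finite termination is lost.

The answer involves two effective step lengths $p,q$ and the critically damped angle $\phi^\star$, all defined in Section 3.1.

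- **An exact threshold.** Fix $\phi\in(0,\pi/2)$. If $p,q>1$ and $\phi>\phi^\star$, then gCARPA terminates on every Slater pair meeting at angle at least $\phi$. For affine or polyhedral $X$, the condition $p,q\ge1$ can replace $p,q>1$. Apart from the degenerate parameter value $\theta=1/2$, both criteria are also necessary (Theorems 3.5 and 4.3).
- **A dimension-free bound.** For $p,q>1$, the number of iterations is bounded in terms of the parameters and the relative sizes of inscribed balls (Theorem 3.6).
- **Varying parameters.** The sufficient condition with $p,q>1$ extends to convergent parameter sequences (Proposition 3.7).

The guiding idea comes from oscillation theory: a scalar linear recurrence has an eventually positive solution only if its characteristic polynomial has a positive root [10]. Our iteration is nonlinear and vector-valued, and we never linearize the projections. Instead, we average a non-terminating run with positive geometric weights. Convexity preserves the relevant inequalities, and Slater's condition keeps the averages from vanishing.

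### 1.2 Paper organization

Section 2 contains the geometric preliminaries and an averaging lemma. Section 3 proves the termination results. Section 4 gives the examples and the resulting classification, and Section 5 concludes.

## 2 Mathematical background

We write $B(c,r)$ for a closed ball. For a closed convex set $K$, we write $\mathcal P_K$, $N_K$ and $\sigma_K$ for its projection, normal cone and support function. The projection is nonexpansive, and $x=\mathcal P_Kz$ exactly when $x\in K$ and $z-x\in N_K(x)$; see [1]. A set is *polyhedral* if it is the intersection of a closed affine subspace with finitely many closed half-spaces.

**Slater pairs.** Let $V$ be the closed affine hull of $X$. We write $u=u^\parallel+u^\perp$ for the components of a vector parallel and orthogonal to $V$.

**Definition 2.1 (Slater pair).** We call $(X,Y)$ a *Slater pair* if there are $c\in X$ and $\varrho>0$ with
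$$B(c,\varrho)\subset Y,\qquad B(c,\varrho)\cap V\subset X .$$

If $\mathcal H$ is finite-dimensional or $X$ is polyhedral, this is equivalent to $X\cap\operatorname{int}Y\ne\emptyset$. For $a\in N_X(x)$ and $b\in N_Y(y)$, it gives
$$\langle a,x-c\rangle\ge\varrho\|a^\parallel\|,\qquad \langle b,y-c\rangle\ge\varrho\|b\|. \tag{2.1}$$
It also gives the classical error bound (cf. [8])
$$\operatorname{dist}(x,X\cap Y)\le\varrho^{-1}\|x-c\|\,\|x-y\|\qquad(x\in X,\ y\in Y), \tag{2.2}$$
because $(\varrho x+dc)/(\varrho+d)\in X\cap Y$ for $d=\|x-y\|$.

**Angles between convex sets.** We use the angle between normal cones, as in [12].

**Definition 2.2 (Angle).** For $z\in X\cap Y$, define $\phi(z)\in[0,\pi/2]$ by
$$\cos\phi(z)=\sup\{-\langle v,w\rangle:\ v\in N_X(z),\ w\in N_Y(z),\ \|v\|,\|w\|\le1\}.$$

**Fact 2.3.** Let $0<\|e\|\le1$ and $s_1,s_2\in[0,1]$. If $\langle e,v\rangle\ge s_1\|v\|$ and $\langle e,w\rangle\ge s_2\|w\|$, then
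$$-\langle v,w\rangle\le\cos\phi\,\|v\|\|w\|,\qquad \phi=\min\{\pi/2,\ \arcsin s_1+\arcsin s_2\}.$$

This is the triangle inequality for angles. Suppose that $B(c,r_X)\subset X$ and $B(c,r_Y)\subset Y$, with $0\le r_X\le R$ and $0<r_Y\le R$. Taking $e=(z-c)/R$ shows that every $z\in X\cap Y\cap B(c,R)$ satisfies
$$\phi(z)\ge\phi_0:=\min\Big\{\frac\pi2,\ \arcsin\frac{r_X}R+\arcsin\frac{r_Y}R\Big\}. \tag{2.3}$$
For $z=c$ this holds because $N_Y(c)=\{0\}$.

**Averaging with geometric weights.** The next lemma finds weights under which the shift acts almost as a scalar. It is a finite analogue of the classical selection of Pólya peaks.

**Lemma 2.4.** Let $\varepsilon\in(0,1]$, $W=\lceil6/\varepsilon\rceil$, $L_0=\lceil W^2\log(2/\varepsilon)\rceil$ and $L=L_0+W$. Let $(\xi_k)$ be nonincreasing and positive on $[K,K+L]$. Then there are weights $\pi_k\ge0$ supported in $[K,K+L)$ and a number $\lambda\le1$ such that
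$$\sum_k\pi_k\xi_k=1,\qquad \lambda\ge\min_{K\le k<K+L}\frac{\xi_{k+1}}{\xi_k},$$
and
$$\Big\|\sum_k\pi_kf_{k+1}-\lambda\sum_k\pi_kf_k\Big\|\le\varepsilon\quad\text{whenever }\|f_k\|\le\xi_k\text{ for all }k. \tag{2.4}$$

*Proof.* If one of these ratios $\xi_{k+1}/\xi_k$ is at most $\varepsilon/2$, take it as $\lambda$ and use the single weight $\pi_k=1/\xi_k$.

Otherwise the numbers $g_k=\log(\xi_{k+1}/\xi_k)$ satisfy $|g_k|\le\log(2/\varepsilon)$. For $K\le j<K+L_0$, put $\lambda_j=(\xi_{j+W}/\xi_j)^{1/W}$ and
$$E_j:=\frac1W\sum_{i=0}^{W-1}\log\frac{\xi_{j+i}}{\lambda_j^i\xi_j}=\sum_{i=0}^{W-1}\frac{W-1-2i}{2W}\,g_{j+i}.$$
The coefficients on the right sum to zero. Hence at most $2W$ of the $g_k$ survive in $\sum_jE_j$, each with a coefficient of modulus at most $W/2$. Thus $\sum_jE_j\ge-L_0$, and some $j$ has $E_j\ge-1$.

Put $\lambda=\lambda_j$. The arithmetic–geometric mean inequality gives $Z:=\sum_{i<W}\lambda^{-i}\xi_{j+i}\ge W\xi_j/3$. Take $\pi_{j+i}=\lambda^{-i}/Z$ for $0\le i<W$. The left side of (2.4) telescopes to
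$$\frac{\lambda}{Z}\,\|\lambda^{-W}f_{j+W}-f_j\|\le \frac{2\xi_j}{Z}\le\varepsilon. \qquad∎$$

## 3 Finite termination of gCARPA

### 3.1 The algorithm and its critical angle

Parameters are *admissible* if $\gamma\in(0,1)$, $\theta,\eta\in(0,1]$ and $0<\mu<2/(1+\gamma)$. We assume this throughout. Starting from $z_0\in\mathcal H$, gCARPA [13] computes
$$x_k=\mathcal P_Xz_k,\qquad u_k=z_k+2\theta(x_k-z_k),\qquad y_k=\mathcal P_Yu_k,$$
$$z_{k+1}=(1-\mu)z_k+\mu\Big(\frac{1-\gamma}2\big(z_k+u_k+2\eta(y_k-u_k)\big)+\gamma y_k\Big).$$
CARPA is the case $\theta=\eta=1$. A run *terminates* if its shadow sequence $(x_k)$ is eventually constant and equal to a point of $X\cap Y$.

Set
$$\alpha=\frac{\mu(1+\gamma)}2,\qquad \hat\eta=\frac{\gamma+(1-\gamma)\eta}{1+\gamma},\qquad p=2\alpha\theta,\qquad q=2\alpha\hat\eta,$$
and abbreviate $\beta=2\theta-1$, $\hat\beta=2\hat\eta-1$ and $\zeta=p-1$. Then $\alpha,\hat\eta\in(0,1)$ and $p,q\in(0,2)$.

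With $a_k=z_k-x_k\in N_X(x_k)$ and $b_k=u_k-y_k\in N_Y(y_k)$, the algorithm reads
$$z_k=x_k+a_k,\qquad y_k=x_k-\beta a_k-b_k,\qquad z_{k+1}=z_k-pa_k-qb_k. \tag{3.1}$$
Conversely, points and normals satisfying (3.1) form a run. In particular, gCARPA is a reparametrization of generalized alternating projections [5].

Define
$$\ell(\lambda)=2\theta\lambda+p-2\theta,\qquad m(\lambda)=\frac{(\lambda+p-1)(\lambda+q-1)}q,\qquad \chi_t=q\big(m-(1-t)\ell\big).$$
Then $\chi_t$ is the characteristic polynomial of the block in [13] whose principal angle has squared sine $t$.

If $p,q\ge1$, then $\beta\in(0,1]$ and $\hat\beta\in(0,1)$. In that case we define the *critical angle* $\phi^\star\in(0,\pi/2)$ and the number $\lambda^\star\in(0,1)$ by
$$t^\star=\sin^2\phi^\star=\frac{\big(1-(\beta\hat\beta)^{1/2}\big)^2}{4\theta\hat\eta},\qquad \lambda^\star=1-\alpha+\alpha(\beta\hat\beta)^{1/2}.$$

**Lemma 3.1.** If $p,q\ge1$, then
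$$\chi_t(\lambda)=\frac{1-t}{1-t^\star}(\lambda-\lambda^\star)^2+\frac{t-t^\star}{1-t^\star}(\lambda+p-1)(\lambda+q-1). \tag{3.2}$$
Consequently, if $t\in(t^\star,1]$, $\lambda\ge0$ and $\chi_t(\lambda)\le0$, then $\lambda=0$, $t=1$ and $\min\{p,q\}=1$.

*Proof.* Substituting $\lambda=1-\alpha+\alpha\rho$ gives
$$\chi_t(\lambda)=\alpha^2\Big[\big(\rho-(\beta\hat\beta)^{1/2}\big)^2+4\theta\hat\eta\,(t-t^\star)\rho\Big].$$
So (3.2) holds at $t=t^\star$. It also holds at $t=1$, and both sides are affine in $t$. Under the hypotheses of the last assertion, both terms in (3.2) are nonnegative and must therefore vanish. ∎

Thus the block is critically damped at $t^\star$, which is the smaller zero of the discriminant used in [13]. For CARPA,
$$p=\mu(1+\gamma),\qquad q=\mu,\qquad \phi^\star=\tfrac12\arcsin\gamma .$$

### 3.2 Termination of the gCARPA iteration

For the rest of Section 3, $(X,Y)$ is a Slater pair. We begin with the usual Fejér argument in the presence of an interior point (cf. [1, Chapter 5]).

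**Lemma 3.2.** Any vectors satisfying (3.1) also satisfy, for every $f\in\mathcal H$,
$$\|z_k-f\|^2-\|z_{k+1}-f\|^2=2p\langle a_k,x_k-f\rangle+2q\langle b_k,y_k-f\rangle+Q(a_k,b_k), \tag{3.3}$$
where $Q$ is the positive definite form
$$Q(a,b)=2p(1-\theta)\|a\|^2+2q(1-\hat\eta)\|b\|^2+\frac{1-\alpha}\alpha\|pa+qb\|^2 .$$
Along every run, $\sum_k(\|a_k\|+\|b_k\|)<\infty$, and $z_k,x_k,y_k$ converge in norm to one point $z^\star\in X\cap Y$.

*Proof.* To obtain (3.3), expand the square and use
$$z_k-f=(x_k-f)+a_k=(y_k-f)+2\theta a_k+b_k .$$
Taking $f=c$ and using (2.1) shows that $\|a_k^\parallel\|$ and $\|b_k\|$ are summable. By (3.1),
$$x_k-x_{k+1}=a_{k+1}+\zeta a_k+qb_k,\qquad\text{hence}\qquad a_{k+1}^\perp=-\zeta a_k^\perp-qb_k^\perp. \tag{3.4}$$
Since $|\zeta|<1$, the norms $\|a_k^\perp\|$ are summable too. The convergence now follows from (3.1). ∎

From now on, assume $p,q\ge1$ and translate so that $z^\star=0$. Then $\|z_k\|$ is nonincreasing and bounds both $\|x_k\|$ and $\|y_k\|$. Define
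$$v_k=\sum_{j\ge k}(a_{j+1}+\zeta a_j),\qquad w_k=q\sum_{j\ge k}b_j,\qquad \tilde y_k=y_{k+1}+\zeta y_k\in pY,$$
$$\xi_k=\sum_{j\ge k}\big(\|a_{j+1}^\parallel\|+\zeta\|a_j^\parallel\|+q\|b_j\|\big).$$
The combination $\tilde y_k$ cancels the free oscillation of $a_k^\perp$ in (3.4), which may persist after the shadow has stopped.

Let $S$ denote the shift $k\mapsto k+1$. The letter $C$ denotes positive constants, which may change from line to line.

**Lemma 3.3.** The following hold, with $C$ depending only on the parameters.

1. $x_k=v_k+w_k$ and $\tilde y_k=\ell(S)v_k+m(S)w_k$.
2. $\|x_k\|,\|v_k\|,\|w_k\|\le\xi_k$.
3. $\sigma_X(v_k)\le\xi_k^2$, and $\sigma_Y(w_k)\le C\xi_k\xi_{k-2}$ for $k\ge2$.
4. If $\|z_k\|\le\varrho/2$, then $-\langle c,a_k\rangle\ge0$, $-\langle c,b_k\rangle\ge0$ and $-\langle c,x_k\rangle\ge\varrho\xi_k/2$.

*Proof.* (1) Summing (3.4) gives the first identity. For the second, apply $S+\zeta$ to $y_k=x_k-\beta a_k-b_k$, and use $(S+\zeta)a_k=(1-S)v_k$ and $qb_k=(1-S)w_k$.

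(2) The bound for $w_k$ is immediate. The other two follow from (3.4), which gives
$$x_j-x_{j+1}=a_{j+1}^\parallel+\zeta a_j^\parallel+qb_j^\parallel,\qquad v_j-v_{j+1}=a_{j+1}^\parallel+\zeta a_j^\parallel-qb_j^\perp .$$

(3) We have $\sigma_X(a_j)=\langle a_j,x_j\rangle\le\|a_j^\parallel\|\xi_j$. Also $\sigma_Y(b_j)=\langle b_j,y_j\rangle\ge\langle b_j,y_{j-2}\rangle$. By (1) and (2),
$$(1-\zeta^2)\sigma_Y(b_j)\le\langle b_j,y_j-\zeta^2y_{j-2}\rangle=\langle b_j,\tilde y_{j-1}-\zeta\tilde y_{j-2}\rangle\le C\|b_j\|\xi_{j-2}.$$
Now sum, using the sublinearity of support functions.

(4) For $j\ge k$, (2.1) gives $-\langle c,a_j\rangle\ge\varrho\|a_j^\parallel\|/2$ and $-\langle c,b_j\rangle\ge\varrho\|b_j\|/2$. Sum these inequalities and use (1). ∎

The next lemma converts two polarity inequalities into information about a principal-angle block.

**Lemma 3.4.** Let $\phi\in[0,\pi/2]$, $\lambda\in[0,1]$ and $\varepsilon\ge0$. Suppose that $\|w\|=1$ and
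$$-\langle v,w\rangle\le\cos\phi\,\|v\|,\qquad \langle v,v+w\rangle\le\varepsilon,\qquad \langle w,\ell(\lambda)v+m(\lambda)w\rangle\le\varepsilon .$$
Then some $t\in[\sin^2\phi,1]$ satisfies $\|v\|^2\le1-t+2\varepsilon$ and $\chi_t(\lambda)\le6\varepsilon$.

*Proof.* Put $s=-\langle v,w\rangle$. Then $\|v\|^2\le s+\varepsilon$ and $2s\le\cos^2\phi+\|v\|^2$, so
$$-\varepsilon\le s\le\cos^2\phi+\varepsilon .$$
Choose $t\in[\sin^2\phi,1]$ with $|1-t-s|\le\varepsilon$. The last hypothesis says that $m(\lambda)-s\,\ell(\lambda)\le\varepsilon$. The claims follow because $|\ell(\lambda)|\le2$ and $q\le2$. ∎

**Theorem 3.5 (Finite termination).** Let $(X,Y)$ be a Slater pair. Assume either that $p,q>1$, or that $p,q\ge1$ and $X$ is polyhedral. If the limit of a run satisfies $\phi(z^\star)>\phi^\star$, then $x_k=z^\star$ for all large $k$. If moreover $\operatorname{int}X\neq\emptyset$, then $z_k=z^\star$ for all large $k$.

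*Proof.* It suffices to show that $\xi_k=0$ for some $k$. Indeed, this gives $x_j=0$ and $a_{j+1}^\parallel=0$ for all $j\ge k$. Suppose instead that every $\xi_k$ is positive.

*Step 1: averaging.* We choose weights $\pi^{(n)}$, with supports tending to infinity and $\sum_k\pi_k^{(n)}\xi_k=1$, and numbers $\lambda_n\in[0,1]$, such that (2.4) holds with errors tending to zero. There are two cases.

- (A) If $\inf_k\xi_{k+1}/\xi_k>0$, use Lemma 2.4. The $\lambda_n$ are then bounded away from zero.
- (B) Otherwise, use single weights $1/\xi_i$ along a sequence of indices $i$ with $\xi_{i+1}/\xi_i\to0$, and take $\lambda_n=0$.

Let $\bar v_n,\bar w_n,\bar y_n$ be the weighted sums of $v_k,w_k,\tilde y_k$. By Lemma 3.3(2), $\|\bar v_n\|,\|\bar w_n\|\le1$. Along a subsequence,
$$\bar v_n\rightharpoonup v,\qquad \bar w_n\rightharpoonup w,\qquad \lambda_n\to\lambda .$$
Applying (2.4) to $(v_k)$, $(w_k)$ and $(w_{k+1})$ gives $\bar y_n\rightharpoonup\ell(\lambda)v+m(\lambda)w$.

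By Lemma 3.3(3), $\sigma_X(v_k)$ and $\sigma_Y(w_k)$ are $o(\xi_k)$. Hence $v\in N_X(0)$ and $w\in N_Y(0)$. Now $\bar v_n+\bar w_n$ is a nonnegative combination of points of $X$, and $\bar y_n$ is a nonnegative combination of points of $Y$. Pairing them with the fixed vectors $v$ and $w$, and passing to the limit, gives
$$\langle v,v+w\rangle\le0,\qquad \langle w,\ell(\lambda)v+m(\lambda)w\rangle\le0 .$$

By Lemma 3.3(4), $-\langle c,v+w\rangle\ge\varrho/2$. Thus $v+w\ne0$, and the first inequality above forces $w\neq0$. Divide both vectors by $\|w\|$ and apply Lemma 3.4 with $\varepsilon=0$ and $\phi=\phi(z^\star)$. Lemma 3.1 then gives
$$\lambda=0,\qquad v=0,\qquad\min\{p,q\}=1 .$$
This is a contradiction if $p,q>1$, and also in case (A).

*Step 2: polyhedral $X$ in case (B).* Along the chosen indices $i$, we now have $x_i/\xi_i\rightharpoonup w$ and $qb_i/\xi_i\rightharpoonup w$.

For large $j$, every constraint of $X$ active at $x_j$ is active at $0$. So $a_j\in N_X(0)$, and therefore $\langle a_j,w\rangle\le0$. Pass to a further subsequence on which the active set at $x_i$ is constant. Each $a_i$ is then orthogonal to every shadow in this subsequence, so $\langle a_i,w\rangle=0$.

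If $q>1$, then
$$0\ge\frac{\langle w,y_i\rangle}{\xi_i}=\frac{\langle w,x_i-b_i\rangle}{\xi_i}\longrightarrow\Big(1-\frac1q\Big)\|w\|^2>0,$$
which is impossible. If $q=1$, then (3.1) gives $z_i=y_{i-1}+(2\theta-p)a_{i-1}$, where $2\theta-p>0$. Hence $\langle w,x_i\rangle=\langle w,z_i\rangle\le0$. This contradicts $\langle w,x_i\rangle/\xi_i\to\|w\|^2$. ∎

**Remark (An a priori condition).** By (3.3), $\|z^\star-c\|\le\|z_0-c\|$. The angle hypothesis therefore holds whenever $\|z_0-c\|\le R$ and $\phi_0>\phi^\star$ in (2.3).

**Remark (Relation with Goffin's threshold).** Suppose $2\theta=2\hat\eta=\omega$ and $r_X=r_Y=\nu R$, with $\nu\le1/\sqrt2$. Then $\phi_0>\phi^\star$ becomes
$$\omega>\frac{2}{1+2\nu\sqrt{1-\nu^2}}.$$
This is the expression Goffin [7] found for linear inequalities without outer averaging. Theorem 3.5 allows unequal relaxations, outer averaging, curved sets, infinite dimension, and an intersection with empty interior.

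### 3.3 A dimension-free iteration bound

**Theorem 3.6.** Let $p,q>1$, and let $(X,Y)$ be a Slater pair with data $c,\varrho$. Let $\phi_0$ be given by (2.3), with the same $c$ and with $\|z_0-c\|\le R$. Suppose that
$$\delta:=\sin^2\phi_0-\sin^2\phi^\star>0 .$$
Then $x_k=z^\star$ for all $k\ge\exp(C\delta^{-2})$. If $X$ is affine, this holds for all $k\ge C\delta^{-4}\log(2/\delta)$. The constant $C$ depends only on the parameters and on $\varrho/R$.

*Proof.* Scale so that $R=1$, keeping $z^\star=0$. Then $\|c\|\le1$ and $\|x_k-c\|\le1$. All constants below have the dependence stated in the theorem.

*Step 1: decay of $z_k$.* By (2.2), $\operatorname{dist}(z_k,X\cap Y)^2\le CQ(a_k,b_k)$. Taking $f=\mathcal P_{X\cap Y}z_k$ in (3.3) shows that this distance decays geometrically. Fejér monotonicity gives $\|z_k\|\le2\operatorname{dist}(z_k,X\cap Y)$. Hence
$$\|z_k\|\le2\exp(-k/C).$$

*Step 2: decay of $\xi_k$.* We claim that
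$$\xi_{k+2}\le(1-1/C)\,\xi_k\qquad\text{whenever }\|z_k\|\le\varrho/2. \tag{3.5}$$
Fix such a $k$ and put $s=\xi_k-\xi_{k+2}$. For $i\ge k$, let $n_i=(-\zeta)^{i-k}a_k^\perp$ and
$$z_i'=z_i-n_i,\qquad a_i'=a_i-n_i,\qquad y_i'=y_i+\beta n_i .$$
Together with $x_i$ and $b_i$, these vectors satisfy (3.1), and hence (3.3).

We have $a_k'=a_k^\parallel$ and $a_{k+1}'=a_{k+1}^\parallel-qb_k^\perp$. Since $\zeta>0$, it follows that $z_k'$, $y_k'$ and $y_{k+1}'$ lie within $Cs$ of $x_k$. So does the point $(y_{k+1}'+\zeta y_k')/p=\tilde y_k/p\in Y$. By (2.2), some $f\in X\cap Y$ lies within $Cs$ of $x_k$.

Given $i\ge k$, let $j\in\{k,k+1\}$ have the parity of $i$, and put $\tau=\zeta^{i-j}$. Then $n_i=\tau n_j$ and $\tau y_j+(1-\tau)f\in Y$. Since $b_i\in N_Y(y_i)$,
$$\langle b_i,y_i'-f\rangle\ge\tau\langle b_i,y_j'-f\rangle\ge-Cs\,\zeta^{i-k}\|b_i\| .$$
Also $\langle a_i',x_i-f\rangle=\langle a_i,x_i-f\rangle\ge0$. Using $Q(a_i',b_i)\ge\|b_i\|^2/C$ in (3.3), we obtain
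$$\|z_{i+1}'-f\|^2\le\|z_i'-f\|^2+Cs^2\zeta^{2(i-k)} .$$
Since $z_i'\to0$, summation gives $\|f\|\le Cs$, and so $\|x_k\|\le Cs$. By Lemma 3.3(4), $\xi_k\le Cs$, which is (3.5).

*Step 3: separated averages.* Let $\varepsilon>0$ be small, and let $J$ be an integer chosen below. Take $\lceil1/\varepsilon\rceil J$ successive index blocks of the length $L$ in Lemma 2.4. By Steps 1 and 2, an initial delay and gaps of length $C\log(2/\varepsilon)$ ensure that:

- $\|z_k\|\le\min\{\varepsilon^2,\varrho/2\}$ from the first block onward;
- $\xi_{k-2}\le\varepsilon\xi_l$ whenever $k$ lies in a later block than $l$.

The last block ends at an index
$$N\le CJ\varepsilon^{-3}\log(2/\varepsilon). \tag{3.6}$$

Suppose that $\xi_N>0$, and apply Lemma 2.4 to each block. By the pigeonhole principle, we can keep $J$ blocks whose values of $\lambda$ lie within $\varepsilon$ of one number $\lambda\in[0,1]$. Let $\bar v_i,\bar w_i$ be their weighted sums, in chronological order.

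If $k$ lies in a later block than $l$, Lemma 3.3(3) bounds both $\langle v_k,x_l\rangle$ and $\langle w_k,\tilde y_l\rangle$ by $C\varepsilon\xi_k\xi_l$. Summing with the weights and using (2.4) gives
$$\langle\bar v_i,\bar v_j+\bar w_j\rangle\le C\varepsilon,\qquad \langle\bar w_i,\ell(\lambda)\bar v_j+m(\lambda)\bar w_j\rangle\le C\varepsilon\qquad(i>j). \tag{3.7}$$

*Step 4: a substitute for the weak limit.* We find a convex combination $(v,w)$ of the pairs $(\bar v_i,\bar w_i)$ such that
$$\langle v,v+w\rangle\le C\varepsilon,\qquad\langle w,\ell(\lambda)v+m(\lambda)w\rangle\le C\varepsilon. \tag{3.8}$$

In general, take $J=2^M$ with $M=\lceil8\varepsilon^{-2}\rceil$. For a dyadic interval $I\subset\{1,\dots,J\}$, let $U_I\in\mathcal H\times\mathcal H$ be the mean of the pairs over $I$. If $I^-$ and $I^+$ are its earlier and later halves, then
$$\tfrac12\big(\|U_{I^-}\|^2+\|U_{I^+}\|^2\big)=\|U_I\|^2+\tfrac14\|U_{I^+}-U_{I^-}\|^2 .$$
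All these means have squared norm at most $2$. Averaging at each level and summing over the $M$ levels shows that some $I$ has $\|U_{I^+}-U_{I^-}\|\le\varepsilon$. Averaging (3.7) over $i\in I^+$ and $j\in I^-$ gives (3.8) for $(v,w)=U_{I^+}$.

If $X$ is affine, take instead $J=\lceil1/\varepsilon\rceil$, and let $(v,w)$ be the mean of all the pairs. Here $\bar v_i=-\bar w_i^\perp$. Thus $\langle v,v+w\rangle=0$, and the second expression in (3.7) is symmetric in $i$ and $j$. Its diagonal terms contribute at most $C/J$ to the mean, so (3.8) holds again.

*Step 5: conclusion.* By Lemma 3.3(4), we have $c\neq0$ and
$$\varrho^2/4\le\|v+w\|^2\le C\varepsilon+2\|w\| .$$
So $\|w\|\ge1/C$ when $\varepsilon$ is small.

The inscribed balls, the bound $\|z_k\|\le\varepsilon^2$ and Lemma 3.3(4) give
$$-\langle c,a_k\rangle\ge(r_X-\varepsilon^2)_+\|a_k\|,\qquad-\langle c,b_k\rangle\ge(r_Y-\varepsilon^2)_+\|b_k\|$$
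from the first block onward. These inequalities pass to the nonnegative combinations $v$ and $w$. Since $\arcsin$ is $\frac12$-Hölder, Fact 2.3 applies with an angle at least $\phi_0-C\varepsilon$.

After normalizing $w$, Lemma 3.4 yields $t\le1$ with
$$t-t^\star\ge\delta-C\varepsilon,\qquad \chi_t(\lambda)\le C\varepsilon .$$
If $t\ge t^\star$, then (3.2) gives $\chi_t(\lambda)\ge(t-t^\star)(p-1)(q-1)$. Whether or not $t\ge t^\star$, we conclude that $\delta\le C\varepsilon$.

This is false when $\varepsilon$ is a sufficiently small constant multiple of $\delta$. For that choice $\xi_N=0$, and (3.6) gives both bounds. ∎

### 3.4 The non-stationary scheme

The parameter sequences of the non-stationary gCARPA in [13] converge, and convergence is all that we need.

**Proposition 3.7.** Fix $\mu$, and let step $k$ use admissible parameters $(\gamma_k,\theta_k,\eta_k)$. Suppose that they converge to admissible parameters with $p,q>1$ and critical angle $\phi^\star$. On a Slater pair, every run converges in norm to some $z^\star\in X\cap Y$. If $\phi(z^\star)>\phi^\star$, the run terminates.

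*Proof.* Identities (3.3) and (3.4) hold at each step with the current parameters. Eventually $p_k,q_k>1$ and $\zeta_k$ is bounded away from $1$, so the proof of Lemma 3.2 applies.

Discard finitely many steps and translate $z^\star$ to $0$. Define $v_k,w_k,\xi_k$ as before, with $\zeta_j$ and $q_j$ in the $j$th summand. Put $\zeta_k'=\zeta_k\beta_{k+1}/\beta_k>0$ and $\tilde y_k=y_{k+1}+\zeta_k'y_k$. Then $x_k=v_k+w_k$ and
$$\tilde y_k=x_{k+1}+\zeta_k'x_k-\beta_{k+1}(v_k-v_{k+1})-\frac{w_{k+1}-w_{k+2}}{q_{k+1}}-\zeta_k'\,\frac{w_k-w_{k+1}}{q_k}.$$
Parts (2) and (4) of Lemma 3.3 are unchanged. Since the coefficients converge,
$$\tilde y_k=\ell(S)v_k+m(S)w_k+o(\xi_k).$$
Moreover, $\sigma_X(v_k)\le\xi_k^2$ and $\sigma_Y(w_k)\le\xi_k\sup_{j\ge k}\|y_j\|$, so both are $o(\xi_k)$. These are the only properties used in Step 1 of the proof of Theorem 3.5, which therefore applies. ∎

## 4 Examples and sharpness

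### 4.1 Feasibility of a line and a half-plane

**Proposition 4.1.** Let $t\in(0,1)$, and let $\lambda\in(0,1)$ be a root of $\chi_t$ with $\lambda\ne1-p$. Then there are a line $X$ and a half-plane $Y$ in $\mathbb R^2$, forming a Slater pair with smallest angle $\arcsin\sqrt t$, and a run with $x_k\notin Y$ for every $k$.

*Proof.* Let $X$ be a line through $0$, and let $b$ be a unit vector with $\|b^\parallel\|^2=t$. Put $Y=\{u:\langle b,u\rangle\le0\}$. The angle is $\arcsin\sqrt t$ at $0$, and $\pi/2$ at all other common points. Define
$$x=\frac{q\,b^\parallel}{1-\lambda},\qquad a=-\frac{q\,b^\perp}{\lambda+p-1},\qquad z=x+a,\qquad y=x-\beta a-b .$$
Direct calculation gives
$$z-pa-qb=\lambda z,\qquad \langle b,y\rangle=\frac{\chi_t(\lambda)}{(1-\lambda)(\lambda+p-1)}=0 .$$
Hence $z_k=\lambda^kz$ is a run. Its shadows satisfy $\langle b,x_k\rangle=\lambda^kqt/(1-\lambda)>0$. ∎

### 4.2 Feasibility of two non-polyhedral sets

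When a step length equals one, the polyhedrality assumption in Theorem 3.5 cannot be dropped.

**Proposition 4.2.** Suppose that $p=1$ or $q=1$, and let $\phi<\pi/2$. Then there are a Slater pair in $\mathbb R^2$ with angle at least $\phi$ at every common point, and a run with $x_k\notin Y$ for every $k$.

*Proof.* We construct the run first and the sets afterwards. Let $D=2\theta-p$ if $q=1$, and $D=q$ otherwise. In both cases $D>0$. For small $h>0$, put
$$\varepsilon_k=h^{k+1},\qquad\tau_0=1,\qquad s_k=h\varepsilon_k\tau_k,\qquad\tau_{k+1}=\tfrac32D\varepsilon_ks_k .$$
Write $\approx$ for equality of each coordinate up to a factor $1+O(h)$, uniformly in $k$.

If $q=1$, prescribe $z_k=\tau_k(-\varepsilon_k,1)$ and $a_k=s_k(1,2\varepsilon_k)$. Then (3.1) determines
$$x_k\approx\tau_k(-\varepsilon_k,1),\qquad b_k\approx\tau_k(-\varepsilon_k,1),\qquad y_k=z_{k+1}-Da_k\approx Ds_k(-1,-\varepsilon_k/2).$$

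Otherwise $p=1$, so $\beta>0$. Prescribe $z_k=\tau_k(\varepsilon_k,1)$ and $b_k=s_k(1,-2\varepsilon_k)$. Then (3.1) determines
$$x_k=z_{k+1}+qb_k\approx qs_k(1,-\varepsilon_k/2),\qquad a_k\approx\tau_k(\varepsilon_k,1),\qquad y_k\approx-\beta\tau_k(\varepsilon_k,1).$$

Let $(n_k,g_k)$ stand for either $(a_k,x_k)$ or $(b_k,y_k)$. After a fixed signed permutation of the coordinates and a positive rescaling of each $n_k$,
$$n_k\approx(1,A\varepsilon_k),\qquad g_k\approx d_k(-A\varepsilon_k/2,\,1),$$
where $A\in\{1,2\}$, $d_k>0$ and $d_{k+1}=O(h\varepsilon_k)d_k$. For small $h$, it follows that
$$\langle n_i,g_i\rangle\ge\tfrac14\varepsilon_id_i,\qquad\langle n_i,g_j\rangle<0\quad(j<i),\qquad\langle n_i,g_j\rangle=O(h)\,\varepsilon_id_i\quad(j>i).$$
The closed convex set
$$\{u:\langle n_i,u-g_i\rangle\le0\text{ for all }i\}$$
therefore contains $0$ and every $g_j$, and has normal $n_i$ at $g_i$. Define $X$ and $Y$ in this way. The prescribed sequence is then a run.

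The normals of each set lie in the closed convex cone generated by its $n_i$. In the original coordinates, those of one set are within angle $O(h)$ of $(1,0)$, and those of the other are within angle $O(h)$ of $(0,1)$. So the angle is at least $\pi/2-O(h)$ everywhere, and both sets contain $B((-1,-1),1/2)$.

Finally, let $e=\lim_ib_i/\|b_i\|$. Passing to the limit in the constraints gives $Y\subset\{u:\langle e,u\rangle\le0\}$. In both cases $\langle e,x_k\rangle>0$ for every $k$. ∎

### 4.3 The exact parameter region

**Theorem 4.3.** Let $\theta\neq1/2$ and $\phi\in(0,\pi/2)$. Consider all runs on all Slater pairs whose angle is at least $\phi$ at every common point.

1. All these runs terminate if and only if $p>1$, $q>1$ and $\phi>\phi^\star$.
2. All those with polyhedral $X$ terminate if and only if $p\ge1$, $q\ge1$ and $\phi>\phi^\star$. Equivalently, no principal-angle block with angle in $[\phi,\pi/2]$ has a positive real eigenvalue.

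Whenever one of these criteria fails, the corresponding class contains a planar run in which no shadow is feasible.

*Proof.* Sufficiency is Theorem 3.5. The spectral reformulation follows from Lemma 3.1, since $\chi_1$ has roots $1-p$ and $1-q$, and $\chi_{t^\star}$ has the root $\lambda^\star>0$.

For necessity, there are three cases.

- If $q<1$, take $X=\mathbb R^2$ and a half-plane $Y$. Starting outside $Y$, the distance from $x_k=z_k$ to $Y$ is multiplied by $1-q>0$ at each step.
- If $p<1\le q$, then $\chi_t((1-p)/2)<0$ for $t<1$ close to $1$, while $\chi_t(1)=pqt>0$. So $\chi_t$ has a root in $(0,1)$. This root differs from $1-p$, because $\chi_t(1-p)=pq\beta(1-t)\ne0$. Apply Proposition 4.1.
- If $p,q\ge1$ and $\phi\le\phi^\star$, apply Proposition 4.1 with $t=t^\star$ and $\lambda=\lambda^\star$.

This proves (2). Proposition 4.2 supplies the remaining cases of (1). ∎

The assumption $\theta\ne1/2$ is used only in the second case. At $\theta=1/2$ the second projection is applied directly to $x_k$, and we make no claim of necessity there.

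**Remark (Consequences for tuning).** With $\mu=1$ and $\eta<1$, one has $q<1$, so termination is never guaranteed. For CARPA with $\mu=1$, polyhedral $X$ and $\phi\le\pi/4$, the criterion is
$$\gamma<\sin2\phi .$$
The critically damped choice $\gamma=\sin2\phi$ of [13, 15] is thus exactly the smallest damping at which termination can fail.

**Remark (Sparse linear inverse problems).** In $\mathbb R^n$, let $X=\{x:Ax=Ax_{\rm sol}\}$ and $Y=\{x:\|x\|_1\le\tau\}$, where $\tau>\|x_{\rm sol}\|_1$. In (2.3) we may take $c=x_{\rm sol}$, $r_X=0$ and $r_Y=(\tau-\|x_{\rm sol}\|_1)/\sqrt n$. Hence CARPA with $\mu=1$ terminates whenever
$$\sqrt n\,\|z_0-x_{\rm sol}\|\,\sin\big(\tfrac12\arcsin\gamma\big)<\tau-\|x_{\rm sol}\|_1 .$$

## 5 Conclusion

The principal-angle blocks of gCARPA were computed in [13] to obtain rates on subspaces. We have shown that they also decide finite termination on convex Slater pairs, with critical damping as the dividing line. We do not claim that the iteration bounds of Theorem 3.6 are optimal, and their true order near the threshold remains open.

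## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed., Springer, 2017.

[2] H. H. Bauschke and M. N. Dao. On the finite convergence of the Douglas–Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces. *SIAM J. Optim.* 27, 2017.

[3] H. H. Bauschke, M. N. Dao, D. Noll and H. M. Phan. On Slater's condition and finite convergence of the Douglas–Rachford algorithm for solving convex feasibility problems in Euclidean spaces. *J. Global Optim.* 65, 2016.

[4] M. N. Dao, M. Dressler, H. Liao and V. Roshchina. Douglas–Rachford is the best projection method. arXiv:2310.17077.

[5] M. Fält and P. Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547.

[6] M. Fält and P. Giselsson. Generalized alternating projections on manifolds and convex sets. *J. Nonsmooth Anal. Optim.* 4, 2023.

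[7] J.-L. Goffin. The relaxation method for solving systems of linear inequalities. *Math. Oper. Res.* 5, 1980.

[8] L. G. Gubin, B. T. Polyak and E. V. Raik. The method of projections for finding the common point of convex sets. *USSR Comput. Math. Math. Phys.* 7, 1967.

[9] V. Guigues, R. Behling and A. Henarejos. Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination. arXiv:2610.13713.

[10] I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations with Applications*. Clarendon Press, 1991.

[11] V. I. Kolobov, S. Reich and R. Zalas. Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471.

[12] A. S. Lewis, D. R. Luke and J. Malick. Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* 9, 2009.

[13] X. Li, Y. Wei and H. Zhang. Generalized composed alternating relaxed projection algorithm for two-set feasibility problem. arXiv:2604.17276.

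[14] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.

[15] Y. Shen and J. Liang. A composed alternating relaxed projection algorithm for feasibility problem. arXiv:2504.11313.
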